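\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}

\title{Hybrid zonotopes with sublinearly many constraints for exact reachability analysis of mixed logical dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known identities represent the $k$-step reachable set of a mixed logical dynamical system as a hybrid zonotope whose numbers of continuous factors, binary factors, and equality constraints all grow linearly in $k$. This article shows that the number of constraints can be made sublinear, and determines the cost in continuous factors. Fix any such system on a bounded domain and any initial hybrid zonotope. For every budget $g$ above a system-dependent multiple of $k$, the exact reachable set has a representation with at most $g$ continuous factors, $\mathcal{O}(k\,3^{\log^*k})$ binary factors, and $\mathcal{O}(1+k/\log(g/k))$ constraints. In particular, $\mathcal{O}(k/\log k)$ constraints suffice with $k^{1+\varepsilon}$ continuous factors. Two constraints suffice with exponentially many continuous factors. A planar system shows that this number of constraints is worst-case optimal, up to a constant factor, for every such budget. For superlinear, subexponential budgets and an unrestricted number of binary factors, the leading constant is determined within a factor $n+1$ for the $k$-step state-update set of every system with $n$ states.
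\end{abstract}

\section{Introduction}\label{sec-intro}

The states that a linear hybrid system can reach in $k$ steps may form exponentially many convex pieces, so exact analysis over long horizons depends on describing these pieces implicitly. Bird, Pangborn, Jain, and Koeln \cite{bird} introduced the hybrid zonotope for this purpose. Their main theorem is an identity for the exact reachable sets of Mixed Logical Dynamical (MLD) systems \cite{bemporad}. The complexity of the resulting set is measured by its numbers of continuous factors $n_g$, binary factors $n_b$, and equality constraints $n_c$. All three grow linearly in $k$, and each inequality of the model contributes one constraint at every step.

Later work has extended the identity and lowered the cost of a step. State-update sets separate the description of the dynamics from its propagation \cite{siefert1,siefert2}. New union identities \cite{siefert2,glunt,robbins} give more economical descriptions, and Robbins et al.\ \cite{robbins} use them to obtain smaller representations and tighter relaxations for piecewise affine systems. Each of these recursions still adds a fixed number of constraints per step. Constraints may be removed exactly when they happen to be redundant \cite{bird,raghuraman}, and otherwise at the price of an over-approximation \cite{scott}. Neither approach guarantees an exact set with sublinearly many constraints. This count is of separate interest because it bounds the size of a simplex basis in the linear programs used to query the set.

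A related question has been studied in mixed-integer programming. Vielma and Nemhauser \cite{vielma} model disjunctions of $N$ suitably structured polyhedra with $\mathcal{O}(\log N)$ binary variables and general constraints. For the $2^{\Theta(k)}$ pieces of a reachable set, this is again linear in $k$. Huchette and Vielma \cite{huchette} label the alternatives by planar points in convex position, such as $(t,t^2)$, and obtain a constant number of general constraints for univariate piecewise linear functions and annuli. Their labels are enforced by special branching rules, which are not part of a hybrid zonotope.

The main result of this article, Theorem \ref{thm-main}, replaces the linear growth law of \cite{bird} by a family of exact representations that is valid for every MLD system on a bounded domain. For a fixed system and initial set, it gives the following complexities, where $\varepsilon>0$ is fixed and $k$ is large.
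\begin{center}
\begin{tabular}{lccc}
\hline
 & $n_g$ & $n_b$ & $n_c$\\
\hline
Recursions of \cite{bird,siefert1,siefert2,robbins} & $\mathcal{O}(k)$ & $\mathcal{O}(k)$ & $\mathcal{O}(k)$\\
Theorem \ref{thm-main} & $2^{\mathcal{O}(1/\varepsilon)}k$ & $\mathcal{O}(k\,3^{\log^*(1/\varepsilon)})$ & $\leq\varepsilon k$\\
Theorem \ref{thm-main} & $\leq k^{1+\varepsilon}$ & $\mathcal{O}(k\,3^{\log^*k})$ & $\mathcal{O}(k/(\varepsilon\log k))$\\
Theorem \ref{thm-main} & $2^{\mathcal{O}(k)}$ & $\mathcal{O}(k\,3^{\log^*k})$ & $2$\\
\hline
\end{tabular}
\end{center}
The saving in constraints is paid for with additional factors. Theorem \ref{thm-lower} shows that, in the worst case, the exchange between constraints and continuous factors is optimal up to a constant factor in $n_c$, and the number of binary factors is optimal up to a factor $\mathcal{O}(3^{\log^*k})$. The construction takes its parabolic labels from \cite{huchette}. Here they are enforced by ordinary binary factors, nearly linear in number in the length of the label, and all labels along the horizon are checked by one shared constraint.

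Section \ref{sec-prelim} fixes notation. Section \ref{sec-two} represents unions of polytopes with two constraints. Section \ref{sec-reach} proves the main theorem and the matching lower bound. Section \ref{sec-directions} identifies the quantity that governs the exchange for an individual system when binary factors are not counted. Examples and conclusions follow in Sections \ref{sec-examples} and \ref{sec-conclusions}.

\section{Notation and preliminaries}\label{sec-prelim}

Logarithms are to base $2$, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to obtain a value at most $1$. Polytopes are convex and bounded, and a line segment counts as its own edge. A direction is a one-dimensional linear subspace. Two standard estimates are used: for integers $1\leq h\leq p$, the sum $\sum_{j=0}^{h}\binom{p}{j}$ is at most $(ep/h)^h$, and for all $h,p\geq0$ it is at most $(p+1)^h$.

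\subsection{Hybrid zonotopes}

\begin{defn}[\cite{bird}]
A hybrid zonotope in Hybrid Constrained Generator-representation (HCG-rep) is a set
\begin{equation}\label{eq-hz}
\cZ=\left\{G^c\lambda+G^bz+c \;\middle|\; \lambda\in[0,1]^{n_g},\ z\in\{0,1\}^{n_b},\ A^c\lambda+A^bz=b\right\},
\end{equation}
where all data are real and $b\in\RN^{n_c}$.
\end{defn}

The factors in \cite{bird} range over $[-1,1]$ and $\{-1,1\}$. An affine substitution converts between the two forms without changing $(n_g,n_b,n_c)$. For fixed $z$, let
\[
\cQ_z=\{\lambda\in[0,1]^{n_g}\mid A^c\lambda=b-A^bz\}.
\]
The polytope $G^c\cQ_z+G^bz+c$ is called a \emph{leaf}, and $\cZ$ is the union of its $2^{n_b}$ leaves. The relative interior of a face of the cube contains at most one vertex of $\cQ_z$, so each leaf has at most $3^{n_g}$ vertices. Linear maps leave the three counts unchanged, Cartesian products add them, and imposing a linear equation on the points of $\cZ$ adds one constraint.

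\subsection{MLD systems}

Consider the MLD system with $n$ states and $n_e$ inequalities
\begin{equation}\label{eq-mld}
x_+=Ax+B_uu+B_ww+B_{aff},\qquad E_xx+E_uu+E_ww\leq E_{aff}.
\end{equation}
The state $x\in\cX$, input $u\in\mathcal{U}$, and auxiliary variable $w\in\mathcal{W}$ may have continuous and binary entries. Throughout, $\cX$, $\mathcal{U}$, $\mathcal{W}$, and the initial set $\cR_0$ are hybrid zonotopes, whose complexities carry the subscripts $x$, $u$, $w$, and $0$.

The state-update set $\Phi\subset\RN^{2n}$ \cite{siefert1} consists of all pairs $(x,x_+)$ that satisfy \eqref{eq-mld} with $x\in\cX$ for some $u\in\mathcal{U}$ and $w\in\mathcal{W}$. Introducing one bounded slack variable per inequality, as in \cite{bird}, gives an HCG-rep of $\Phi$ with
\[
\alpha=n_{g,x}+n_{g,u}+n_{g,w}+n_e \qquad\text{and}\qquad \beta=n_{b,x}+n_{b,u}+n_{b,w}
\]
continuous and binary factors. The counts of any other HCG-rep of $\Phi$ may be used in their place, and $\alpha\geq1$ is assumed without loss of generality.

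Let $\Phi_k$ be the $k$-fold composition of the relation $\Phi$. The reachable set is
\[
\cR_k=\{x_k\mid (x_0,x_k)\in\Phi_k\text{ for some }x_0\in\cR_0\}.
\]
Under the hypothesis of \cite{bird} that $\cR_j\subseteq\cX$ for $j<k$, this is the set that is represented there with $(n_{c,u}+n_e)k+n_{c,0}$ constraints. Chaining copies of $\Phi$ shows that both $\Phi_k$ and $\cR_k$ have HCG-reps with at most $\alpha k+n_{g,0}$ continuous factors. They have $\beta k$ and $\beta k+n_{b,0}$ binary factors, respectively.

\section{Hybrid zonotopes with two constraints}\label{sec-two}

This section shows how one polytope is selected from a long list using only two constraints. Binary factors first produce an index together with its square. The two constraints then force the continuous factors to describe the polytope with that index.

\subsection{Squaring with binary factors}

\begin{defn}
A \emph{selector} of range $N$ and size $s$ is a nonempty set $\cS\subseteq\{0,1\}^s$, defined by linear equations with integer data, together with linear forms $t$ and $q$ with integer coefficients such that
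\[
t(z)\in\{0,\dots,N-1\}\quad\text{and}\quad q(z)=t(z)^2\qquad\text{for all }z\in\cS.
\]
It is \emph{complete} if $t$ takes all $N$ values on $\cS$.
\end{defn}

Any list $t_1,\dots,t_s$ of indices, with repetitions allowed, has the \emph{unary} selector given by $\sum_iz_i=1$, $t=\sum_it_iz_i$, and $q=\sum_it_i^2z_i$. Much smaller selectors are obtained from the classical idea of multiplying recursively through residues \cite{schonhage}.

\begin{lem}\label{lem-square}
There is an absolute constant $C$ such that, for every integer $\ell\geq0$, a complete selector of range $2^\ell$ and size at most $C\ell\,3^{\log^*\ell}$ exists.
\end{lem}
\begin{proof}
For $\ell=0$ no variable is needed. For $\ell\geq1$, let $s(\ell)$ be the least size of such a selector. Write $t=\sum_{j<\ell}2^jy_j$ with binary $y_j$. For each pair $i<j$, the equation $y_i+y_j=2f_{ij}+f'_{ij}$ in two new binary variables is always solvable and forces $f_{ij}=y_iy_j$. Since $t^2$ is linear in the $y_j$ and $f_{ij}$,
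\begin{equation}\label{eq-school}
s(\ell)\leq\ell^2.
\end{equation}

Now let $p_1<\dots<p_\nu$ be the shortest initial segment of the primes whose product $P$ is at least $4^\ell$, and let $\ell_i=\lceil\log p_i\rceil$. Chebyshev's estimates state that the primes up to $x$ number $\mathcal{O}(x/\log x)$ and have product $2^{\Theta(x)}$ \cite{hardy}. Hence $p_\nu=\mathcal{O}(\ell)$ and $\nu=\mathcal{O}(\ell/\log\ell)$. Since $P<4^\ell p_\nu$, there is an absolute $\ell_0$ such that for $\ell\geq\ell_0$,
\begin{equation}\label{eq-primes}
\ell_i\leq2\log\ell,\qquad \sum_i\ell_i\leq2\ell+\log p_\nu+\nu\leq3\ell.
\end{equation}
Set $t=\sum_{j<\ell}2^jy_j$ and $q=\sum_{j<2\ell}2^jy'_j$ with binary $y_j,y'_j$. For each $i$, take a complete selector of range $2^{\ell_i}$ on separate variables, with forms $t_i$ and $q_i$, and impose
\begin{equation}\label{eq-crt}
\sum_{j<\ell}(2^j\bmod p_i)\,y_j=t_i+p_ia_i,\qquad
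p_i^2+\sum_{j<2\ell}(2^j\bmod p_i)\,y'_j=q_i+p_ia'_i.
\end{equation}
Here $a_i$ and $a_i'$ are nonnegative integers, each written with $\lceil\log(2\ell+p_\nu+1)\rceil$ binary digits.

Any solution has $q\equiv q_i=t_i^2\equiv t^2\pmod{p_i}$ for every $i$, and so $q\equiv t^2\pmod P$. Both numbers lie in $[0,4^\ell)$, hence $q=t^2$. Conversely, given $0\leq t<2^\ell$, choose $q=t^2$ and $t_i=t\bmod p_i$. Then \eqref{eq-crt} holds with integers $0\leq a_i\leq\ell$ and $0\leq a_i'\leq2\ell+p_i$. The result is therefore a complete selector. Outside the smaller selectors it uses $3\ell+\mathcal{O}(\nu\log\ell)=\mathcal{O}(\ell)$ variables, so for an absolute $C_1\geq\ell_0$,
\[
s(\ell)\leq C_1\ell+\sum_is(\ell_i)\qquad(\ell\geq\ell_0).
\]

Let $\sigma(x)=\max_{1\leq\ell\leq x}s(\ell)/\ell$. For $x\geq4$ one has $2\log(4x)\leq4\log x$. Using \eqref{eq-school} below $\ell_0$ and \eqref{eq-primes} from $\ell_0$ onward gives $\sigma(4x)\leq C_1+3\sigma(4\log x)$. Starting from $x=\ell$, the value of $x$ falls below $4$ after at most $\log^*\ell$ applications of this inequality. Since $\sigma(16)\leq16$, it follows that $s(\ell)/\ell\leq(16+C_1)3^{\log^*\ell}$.
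\end{proof}

\subsection{Unions and their Cartesian products}

The next proof merges integer equations into a single one, a classical device \cite{bradley}. It also fills the continuous factors in a fixed order, as in the incremental model \cite{markowitz}. The order is enforced by one equation for all sets together, and an additional factor cancels the contribution of each polytope that is passed over.

\begin{prop}\label{prop-product}
For $j=1,\dots,L$, let $(\cS_j,t_j,q_j)$ be a selector of range $N_j$ and size $s_j$, let $c_j$ be an affine map, and let $\cP_{j,0},\dots,\cP_{j,N_j-1}$ be nonempty polytopes with at most $r$ vertices each. Define
\[
\cZ_j=\bigcup_{z\in\cS_j}\left(c_j(z)+\cP_{j,t_j(z)}\right).
\]
Then $\cZ_1\times\dots\times\cZ_L$ has an HCG-rep with
\[
n_g=(r+1)\sum_jN_j,\qquad n_b=\sum_js_j,\qquad n_c=L+1.
\]
\end{prop}
\begin{proof}
Consider one value of $j$ and omit it from the notation. Write the equations of $\cS$ as $\psi_i(z)=0$, $i=0,1,\dots$, and let $D$ be an integer larger than every $|\psi_i(z)|$ with $z\in\{0,1\}^s$. The integer-valued affine form $\psi=\sum_iD^i\psi_i$ vanishes at a binary $z$ if and only if $z\in\cS$. Indeed, if $i$ is the first index with $\psi_i(z)\neq0$, then $D^{i+1}$ does not divide $\psi(z)$.

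Let $v_{i,1},\dots,v_{i,r}$ list the vertices of $\cP_i$, with repetitions if necessary. Introduce continuous factors $\lambda_{i,a}$ and $\mu_i$ for $0\leq i<N$ and $1\leq a\leq r$, and abbreviate $\bar\lambda_i=\sum_a\lambda_{i,a}$. The represented point is
\begin{equation}\label{eq-output}
y=c(z)+\sum_{i,a}(\lambda_{i,a}-\mu_i)\,v_{i,a},
\end{equation}
and the factors are subject to
\begin{equation}\label{eq-mass}
\sum_i(\bar\lambda_i+\mu_i)-(r+1)t(z)-1=M\psi(z).
\end{equation}
The constant $M$ is chosen larger than the absolute value of the left side for all values of the factors. Thus \eqref{eq-mass} holds if and only if $z\in\cS$ and the left side is zero.

Define the linear form
\[
\Delta=\sum_i\left(2i\bar\lambda_i+(2i+1)\mu_i\right)-(r+1)q(z)+(r-2)t(z).
\]
Suppose that \eqref{eq-mass} holds and write $t=t(z)$, so that $q(z)=t^2$. Subtracting $2t$ times the left side of \eqref{eq-mass} gives
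\[
\Delta=\sum_i\left(2(i-t)\bar\lambda_i+(2(i-t)+1)\mu_i\right)+(r+1)t^2+rt.
\]
Since $\sum_{i<t}\left(2(t-i)r+2(t-i)-1\right)=(r+1)t^2+rt$, this is
\begin{align*}
\Delta={}&\sum_{i<t}\left[2(t-i)(r-\bar\lambda_i)+(2(t-i)-1)(1-\mu_i)\right]\\
&+\sum_{i\geq t}\left[2(i-t)\bar\lambda_i+(2(i-t)+1)\mu_i\right].
\end{align*}
Every term is nonnegative. Hence $\Delta\geq0$, with equality exactly when
\begin{equation}\label{eq-pattern}
\lambda_{i,a}=\mu_i=1\ \ (i<t),\qquad \mu_t=0,\qquad \lambda_{i,a}=\mu_i=0\ \ (i>t).
\end{equation}

Use separate factors for each $j$. Impose the $L$ constraints \eqref{eq-mass} and the single constraint $\sum_j\Delta_j=0$. For any feasible choice of factors, every $\Delta_j$ vanishes. Then \eqref{eq-mass} and \eqref{eq-pattern} give $\bar\lambda_t=1$, and \eqref{eq-output} becomes $y=c(z)+\sum_a\lambda_{t,a}v_{t,a}\in c(z)+\cP_t$. The represented set is thus contained in $\cZ_1\times\dots\times\cZ_L$.

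Conversely, for each component $y$ of a point of this product, choose $z\in\cS$ and convex weights $\lambda_{t,a}$ with $y=c(z)+\sum_a\lambda_{t,a}v_{t,a}$, where $t=t(z)$. Setting the other factors by \eqref{eq-pattern} satisfies all constraints and reproduces $y$.
\end{proof}

\begin{thm}\label{thm-two}
A union of $N\geq2$ nonempty polytopes with at most $r$ vertices each has an HCG-rep with $n_c=2$, $n_g\leq2(r+1)N$, and $n_b=\mathcal{O}(3^{\log^*N}\log N)$. In particular, every hybrid zonotope has an HCG-rep with at most two constraints. A finite union of line segments that are not all parallel has no HCG-rep with fewer than two.
\end{thm}
\begin{proof}
Repeat polytopes until their number is $2^{\lceil\log N\rceil}$, and apply Lemma \ref{lem-square} and Proposition \ref{prop-product} with $L=1$ and $c_1=0$. The empty set is given by the constraint $0=1$.

Now let $A^c=a^T$ be a single row, where $a=0$ covers the unconstrained case. If $\cQ_z$ meets the open cube, its affine hull is parallel to $\ker a^T$. If it is nonempty and misses the open cube, it is a face of the cube parallel to $\{\kappa\mid\kappa_i=0\text{ whenever }a_i\neq0\}$, which lies in $\ker a^T$. The subspaces parallel to any two nonempty leaves are therefore nested. In a representation of a finite union of segments, all leaves are then points or mutually parallel segments. Finitely many of these cannot cover two nonparallel segments.
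\end{proof}

\begin{exmp}
For the two segments $[v_1,v_2]$ and $[v_3,v_4]$, one binary factor with $t=q=z$ suffices. The constraints are
\[
\lambda_1+\lambda_2+\mu_0+\lambda_3+\lambda_4+\mu_1=3z+1,\qquad \mu_0+2\lambda_3+2\lambda_4+3\mu_1=3z,
\]
and $y=\sum_a\lambda_av_a-\mu_0(v_1+v_2)-\mu_1(v_3+v_4)$. For $z=0$, only $\lambda_1$ and $\lambda_2$ can be nonzero, and they sum to one. For $z=1$, the constraints force $\lambda_1=\lambda_2=\mu_0=1$, $\mu_1=0$, and $\lambda_3+\lambda_4=1$, so the first segment cancels.
\end{exmp}

\section{Reachable sets of MLD systems}\label{sec-reach}

Proposition \ref{prop-product} is now applied to blocks of consecutive time steps. A lower bound then shows that the resulting number of constraints has the best possible order.

\subsection{Forward propagation by blocks}

Let $\gamma=\beta+\alpha\log3$ and $\gamma_0=1+n_{b,0}+n_{g,0}\log3$.

\begin{thm}\label{thm-main}
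Consider the MLD system \eqref{eq-mld} with $\cX$, $\mathcal{U}$, $\mathcal{W}$, and $\cR_0$ in HCG-rep. For any integers $1\leq L\leq k$ and $m=\lceil k/L\rceil$, the exact reachable set $\cR_k$ has an HCG-rep with
\begin{subequations}\label{eq-main}
\begin{align}
n_c&\leq(n+1)(L-1)+2,\label{eq-main-c}\\
n_g&\leq L\,2^{\gamma m+\gamma_0},\label{eq-main-g}\\
n_b&\leq C(\beta k+n_{b,0})\,3^{\log^*(\beta m+n_{b,0})},\label{eq-main-b}
\end{align}
\end{subequations}
where $C$ is the absolute constant of Lemma \ref{lem-square}.
\end{thm}
\begin{proof}
The claim is immediate if $\cR_k$ is empty. Otherwise write $k=m_1+\dots+m_L$ with $1\leq m_j\leq m$, and define the nonempty sets $\cZ_1=\cR_{m_1}$ and $\cZ_j=\Phi_{m_j}$ for $j\geq2$. A trajectory of length $k$ splits into trajectories of lengths $m_j$, and such trajectories concatenate whenever their endpoints agree. Hence
\begin{equation}\label{eq-link}
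\cR_k=\left\{y_L\;\middle|\;\big(y_1,(x_2,y_2),\dots,(x_L,y_L)\big)\in\cZ_1\times\dots\times\cZ_L,\ \ x_j=y_{j-1}\ (j\geq2)\right\}.
\end{equation}
Let $\ell_1=\beta m_1+n_{b,0}$ and $\ell_j=\beta m_j$ for $j\geq2$. By Section \ref{sec-prelim}, $\cZ_j$ is a union of $2^{\ell_j}$ leaves, each with at most $r=3^{\alpha m+n_{g,0}}$ vertices. Replace every empty leaf by a copy of a nonempty one. Apply Proposition \ref{prop-product} with $c_j=0$ and the complete selectors of Lemma \ref{lem-square}. It represents the product in \eqref{eq-link} with $L+1$ constraints and
\[
n_g=(r+1)\sum_j2^{\ell_j}\leq2rL\,2^{\beta m+n_{b,0}},\qquad n_b\leq C\sum_j\ell_j3^{\log^*\ell_j}.
\]
The first bound is \eqref{eq-main-g}. The second gives \eqref{eq-main-b}, since $\sum_j\ell_j=\beta k+n_{b,0}$. The equations $x_j=y_{j-1}$ add $n(L-1)$ constraints and the projection onto $y_L$ adds none, which gives \eqref{eq-main-c}.
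\end{proof}

The bound \eqref{eq-main-c} does not involve the number of inequalities, inputs, or auxiliary variables of the model. The choice $L=k$ recovers linear growth in all three counts, with different constants from those of \cite{bird}. Any fixed block length $m$ keeps $n_g$ and $n_b$ linear in $k$ and lowers the rate of constraints to $(n+1)/m$ per step. The choice $L=1$ gives two constraints for every horizon.

\begin{cor}\label{cor-budget}
Fix the system and initial set of Theorem \ref{thm-main}. For every $k\geq1$ and $g\geq2^{\gamma+\gamma_0}k$, the set $\cR_k$ has an HCG-rep with $n_g\leq g$, $n_b=\mathcal{O}(k\,3^{\log^*k})$, and
\[
n_c\leq2+\frac{2(n+1)\gamma k}{\log(g/k)-\gamma_0}=\mathcal{O}\left(1+\frac{k}{\log(g/k)}\right).
\]
\end{cor}
\begin{proof}
Let $\tau=(\log(g/k)-\gamma_0)/\gamma\geq1$ and $L=\lceil k/\lfloor\tau\rfloor\rceil$. Then $m\leq\tau$, so \eqref{eq-main-g} gives $n_g\leq g$. Since $L-1\leq2k/\tau$, the bound on $n_c$ follows from \eqref{eq-main-c}. The bound on $n_b$ follows from \eqref{eq-main-b} and $m\leq k$.
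\end{proof}

\begin{rem}
For a fixed system, the leaves and vertices of a block can be enumerated in $2^{\mathcal{O}(m)}$ arithmetic operations. The construction therefore takes polynomially many operations in $k$ when $m=\mathcal{O}(\log k)$. Each continuous factor has at most $2n+2$ nonzero coefficients in the resulting matrices, and each binary factor has at most two. However, \eqref{eq-mass} contains large coefficients, and no claim is made about relaxation tightness or solver time.
\end{rem}

\subsection{Optimality}

Binary factors shift the center and the right-hand side in \eqref{eq-hz}, but they do not change $G^c$ or $A^c$. This limits the edge directions of the leaves, by the standard relation between edges and kernel vectors of minimal support \cite{rockafellar}. For a set $T$ of column indices, let
\[
\cK_T=\{\kappa\in\ker A^c\mid\kappa_i=0\text{ for }i\notin T\}.
\]

\begin{lem}\label{lem-edges}
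Every edge of a leaf of \eqref{eq-hz} has direction $G^c\cK_T$ for some $T$ with $\dim\cK_T=1$. Any such $T$ satisfies $1\leq|T|\leq n_c+1$.
\end{lem}
\begin{proof}
The preimage of the edge in $\cQ_z$ is a face. The edge directions of this face span the subspace parallel to it, so one of its edges has a nonconstant image, which is parallel to the given edge. Take $\lambda$ in the relative interior of that edge of $\cQ_z$ and let $T=\{i\mid0<\lambda_i<1\}$. The points $\lambda\pm\varepsilon\kappa$ both lie in $\cQ_z$ for small $\varepsilon>0$ exactly when $\kappa\in\cK_T$. Thus $\cK_T$ is the direction of that edge, and $1=\dim\cK_T\geq|T|-n_c$.
\end{proof}

Consider the planar MLD system
\begin{equation}\label{eq-fan}
x_{1,+}=x_1,\quad x_{2,+}=\tfrac12(x_2+w),\qquad w\leq2u,\quad w\leq x_1,\quad x_1-w\leq2(1-u),
\end{equation}
with $\cX=[1,2]\times[0,2]$, $\mathcal{U}=\{0,1\}$, $\mathcal{W}=[0,2]$, and $\cR_0=[1,2]\times\{0\}$.

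\begin{thm}\label{thm-lower}
For every $k\geq1$, every HCG-rep of the reachable set $\cR_k$ of \eqref{eq-fan} satisfies $n_b\geq k$, $n_g\geq k$, and
\[
n_c\geq\max\left\{2,\ \frac{k}{3\log(e\,n_g/k)}-1\right\}.
\]
Moreover, $n_b=k$ implies $n_c\geq k$.
\end{thm}
\begin{proof}
The inequalities force $w=ux_1$, and $\cX$ is invariant. Hence $\cR_k$ consists of the $2^k$ disjoint, pairwise nonparallel segments
\[
\{(s,\,i2^{-k}s)\mid1\leq s\leq2\},\qquad 0\leq i<2^k.
\]
Each nonempty leaf is convex and so lies in one segment. Each segment must contain a leaf that is not a point. This gives $n_b\geq k$ and, by Lemma \ref{lem-edges},
\[
2^k\leq\sum_{j=1}^{n_c+1}\binom{n_g}{j}.
\]
In particular $n_g\geq k$. Theorem \ref{thm-two} gives $n_c\geq2$. Let $\theta=(n_c+1)/k$. If $\theta\geq1$, the remaining bound on $n_c$ is clear. Otherwise the sum is at most $(e\,n_g/(\theta k))^{\theta k}$, and so
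\[
1\leq\theta\log(e\,n_g/k)+\theta\log(1/\theta).
\]
The last term is at most $(\log e)/e<2/3$, which proves the bound.

If $n_b=k$, the leaves are exactly the $2^k$ segments. Suppose that $A^bv=0$ for some $v\neq0$. Let $z_i=1$ when $v_i<0$ and $z_i=0$ otherwise. For small $\varepsilon>0$, the point $z+\varepsilon v$ is a convex combination $\sum_{z'}\omega_{z'}z'$ of binary vectors, with $\omega_{\hat z}>0$ for some $\hat z\neq z$. Since $A^bz=\sum_{z'}\omega_{z'}A^bz'$, the Minkowski sum $\sum_{z'}\omega_{z'}\cQ_{z'}$ lies in $\cQ_z$. The leaf of $z$ then contains a segment parallel to the leaf of $\hat z$, a contradiction. Thus $n_c\geq\operatorname{rank}A^b=k$.
\end{proof}

By Corollary \ref{cor-budget} and Theorem \ref{thm-lower}, the least number of constraints for \eqref{eq-fan} with $n_g\leq g$ is $\Theta(1+k/\log(g/k))$, uniformly over all $g\geq2^{\gamma+\gamma_0}k$. In particular, no general identity can have both $n_c=o(k)$ and $n_g=\mathcal{O}(k)$.

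\section{Edge directions}\label{sec-directions}

Theorem \ref{thm-lower} concerns the worst case. This section treats each system individually, with a budget on the continuous factors only. The relevant quantity is the number of shapes needed to cover $\Phi_k$, regardless of how many translates of each shape are used.

\subsection{Covers by parallelotopes}

\begin{defn}
A \emph{frame} in $\RN^d$ is a set, possibly empty, of linearly independent directions. The frame of a parallelotope is its set of edge directions. For a nonempty hybrid zonotope $\cZ$, let $F(\cZ)$ be the least number of distinct frames in a finite family of parallelotopes whose union is $\cZ$. Set $F(\emptyset)=1$.
\end{defn}

\begin{lem}\label{lem-cover}
Every nonempty polytope $\cP$ is a finite union of parallelotopes whose frames consist of edge directions of $\cP$.
\end{lem}
\begin{proof}
Let $x\in\cP$, and let $v$ be a vertex of the face that contains $x$ in its relative interior. The cone generated by $\cP-v$ is generated by the edges at $v$. By Carath\'eodory's theorem, it is a finite union of cones on linearly independent edge vectors. Take one parallelotope with a corner at the origin on each such set of vectors, and let $\Pi$ be their union. Both $\Pi$ and $\cP-v$ are bounded relative neighborhoods of the origin in the cone. After scaling $\Pi$, there is therefore an $\varepsilon\in(0,1)$ with
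\[
\varepsilon(\cP-v)\subseteq\Pi\subseteq\cP-v.
\]
For $0<\eta<1$, the set $\Pi_x=x-\eta\varepsilon(x-v)+\eta\Pi$ satisfies
\[
x+\eta\varepsilon(\cP-x)\subseteq\Pi_x\subseteq(1-\eta)x'+\eta\cP,\qquad x'=x+\frac{\eta(1-\varepsilon)}{1-\eta}(x-v).
\]
For small $\eta$, the point $x'$ lies in the chosen face, so $\Pi_x\subseteq\cP$. The first inclusion shows that $\Pi_x$ is a relative neighborhood of $x$ in $\cP$. By compactness, finitely many of the sets $\Pi_x$ cover $\cP$.
\end{proof}

Two consequences are used below. First, a finite union of polytopes in $\RN^d$ with $D$ edge directions in total has $F\leq(D+1)^d$. Second, every nonempty hybrid zonotope $\cZ$ is a finite union of translates of $F(\cZ)$ fixed parallelotopes. Indeed, a parallelotope is a finite union of translates, possibly overlapping, of any parallelotope with the same frame and shorter edges.

\begin{lem}\label{lem-frames}
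Every HCG-rep of a set $\cZ\subset\RN^d$ satisfies
\[
F(\cZ)\leq(n_c+d+2)^{d^2}\sum_{j=0}^{n_c+d}\binom{n_g}{j}.
\]
\end{lem}
\begin{proof}
Let $y$ belong to the leaf of $z$, and choose a vertex $\lambda$ of the polytope $\{\lambda\in\cQ_z\mid G^c\lambda+G^bz+c=y\}$. The set $T=\{i\mid0<\lambda_i<1\}$ indexes linearly independent columns of the matrix obtained by stacking $A^c$ and $G^c$. Hence $|T|\leq n_c+d$. Also $G^c$ is injective on $\cK_T$, so $\dim\cK_T\leq d$. Fixing $z$ and the entries of $\lambda$ outside $T$ gives a polytope that contains $y$ and lies in $\cZ$. Only finitely many polytopes arise in this way, and their union is $\cZ$.

Apply Lemma \ref{lem-edges} to the columns in $T$. Each edge direction of a polytope associated with $T$ is the image of a line $\cK_{T'}$ with $T'\subseteq T$. Such a line is cut out of $\cK_T$ by at most $d-1$ equations $\kappa_i=0$ with $i\in T$. The polytopes associated with $T$ thus have at most $(|T|+1)^{d-1}$ edge directions in total. By Lemma \ref{lem-cover}, they need at most $((|T|+1)^{d-1}+1)^d\leq(|T|+2)^{d^2}$ frames. Summing over $T$ completes the proof.
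\end{proof}

\subsection{The rate of an individual system}

Let $F_k=F(\Phi_k)$, and let $n_c^*(k,g)$ be the least number of constraints in an HCG-rep of $\Phi_k$ with at most $g$ continuous factors and any finite number of binary factors.

\begin{thm}\label{thm-rate}
For every system \eqref{eq-mld} with $\cX$, $\mathcal{U}$, and $\mathcal{W}$ in HCG-rep, the limit $\delta=\lim_{k\to\infty}\frac1k\log F_k$ exists and is finite. If $g=g(k)$ satisfies $g/k\to\infty$ and $\log g=o(k)$, then
\[
(\delta-o(1))\,\frac{k}{\log(g/k)}\leq n_c^*(k,g)\leq\big((n+1)\delta+o(1)\big)\,\frac{k}{\log(g/k)}.
\]
\end{thm}
\begin{proof}
If some $\Phi_k$ is empty, so are all later ones, and the claim holds with $\delta=0$. Assume that none is empty.

Write $\Phi_a$ and $\Phi_b$ as finite unions of translates of $F_a$ and $F_b$ parallelotopes. The composition of translates of two given parallelotopes has the form \eqref{eq-hz} with $n_b=0$ and $n_g\leq4n$, and its matrices $G^c$ and $A^c$ do not depend on the translations. By Lemma \ref{lem-edges}, all these compositions together have fewer than $2^{4n}$ edge directions. Lemma \ref{lem-cover} then gives $F_{a+b}\leq2^{8n^2}F_aF_b$. The sequence $\log F_k+8n^2$ is thus subadditive. By Fekete's lemma, $\delta$ exists and
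\begin{equation}\label{eq-fekete}
\log F_k\geq\delta k-8n^2\qquad\text{for all }k.
\end{equation}

Let $\Lambda=\log(g/k)$, so that $\Lambda\to\infty$ and $k/\Lambda\to\infty$. For the upper bound, fix $\varepsilon>0$ and a constant $C_\varepsilon$ with $F_j\leq C_\varepsilon2^{(\delta+\varepsilon)j}$ for all $j$. Let $m=\lfloor\Lambda/(\delta+2\varepsilon)\rfloor$, and split the horizon into $L=\lceil k/m\rceil$ blocks of lengths $m_j\leq m$. Each $\Phi_{m_j}$ is a finite union of translates of $F_{m_j}$ parallelotopes with at most $4^n$ vertices. Apply Proposition \ref{prop-product} with unary selectors having one variable per translate, where $c_j(z)$ is the corresponding translation vector. Linking the blocks as in \eqref{eq-link} represents $\Phi_k$ with
\begin{align*}
n_g&\leq(4^n+1)C_\varepsilon k\,2^{(\delta+\varepsilon)m}=o(g),\\
n_c&=(n+1)(L-1)+2\leq\big((n+1)(\delta+2\varepsilon)+o(1)\big)k/\Lambda.
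\end{align*}
As $\varepsilon$ is arbitrary, the upper bound follows.

For the lower bound, let $0<\theta<\delta$ and $h=\lfloor\theta k/\Lambda\rfloor$. For large $k$, one has $1\leq h\leq k\leq g$ and $\log(eg/h)=\Lambda+\log\Lambda+\mathcal{O}(1)$. If $n_c^*(k,g)+2n\leq h$ for infinitely many $k$, then Lemma \ref{lem-frames} gives, along those $k$,
\[
\log F_k\leq4n^2\log(h+2)+h\log(eg/h)=\theta k+o(k).
\]
This contradicts \eqref{eq-fekete}. Hence $n_c^*(k,g)\geq(\theta-o(1))k/\Lambda$ for every $\theta<\delta$.
\end{proof}

\begin{rem}
Any HCG-rep of $\Phi_k$ yields one of $\cR_k$ by adding the factors and constraints of $\cR_0$ and $n$ further constraints. The upper bound of Theorem \ref{thm-rate} therefore holds for the reachable sets from every fixed initial set. The lower bound need not hold for a particular initial set. Unlike Theorem \ref{thm-main}, Theorem \ref{thm-rate} gives no bound on $n_b$.
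\end{rem}

\section{Examples}\label{sec-examples}

The following examples have $\delta=1$ and $\delta=0$. All counts are evaluated from the formulas above, and no solver experiments are reported.

\subsection{A planar switched system}

For \eqref{eq-fan}, the set $\Phi_m$ consists of $2^m$ parallelograms lying in distinct planes through the origin. A finite cover must contain a two-dimensional parallelotope in each plane, so $F_m=2^m$ and $\delta=1$. The identity of \cite{bird} represents $\cR_k$ with $(n_g,n_b,n_c)=(4k+1,k,3k)$. When $m$ divides $k$, the construction of Theorem \ref{thm-main} with $r=4$ and the elementary selector \eqref{eq-school} gives $(5\cdot2^mk/m,\ mk,\ 3k/m-1)$. For $k=120$ the counts are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Method & $n_g$ & $n_b$ & $n_c$\\
\hline
Identity of \cite{bird} & 481 & 120 & 360\\
Blocks with $m=2$ & 1200 & 240 & 179\\
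Blocks with $m=4$ & 2400 & 480 & 89\\
Blocks with $m=6$ & 6400 & 720 & 59\\
\hline
\end{tabular}
\end{center}

\subsection{Piecewise affine systems with commuting modes}

Suppose that the transition $x_+=A_ix+b_i$ is allowed when $x$ lies in a polytope $\cX_i$, for $i=1,\dots,p$, and that the matrices $A_i$ commute. There are at most $(k+1)^p$ distinct products of at most $k$ of these matrices. The part of $\Phi_k$ belonging to any mode sequence is therefore defined by equations and inequalities whose normals come from one set of size $\mathcal{O}(k^p)$. Each edge direction is determined by $2n-1$ of these normals, so $F_k$ is polynomially bounded by Lemma \ref{lem-cover}. Thus $\delta=0$, even when $\Phi_k$ has exponentially many components. By Proposition \ref{prop-product} with a unary selector, $\Phi_k$ has an HCG-rep with two constraints and polynomially many continuous factors, provided that the number of binary factors is not restricted.

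\section{Conclusions}\label{sec-conclusions}

Exact reachable sets of a fixed MLD system on a bounded domain can be represented with sublinearly many constraints. For any budget of $g$ continuous factors above a constant multiple of $k$, $\mathcal{O}(1+k/\log(g/k))$ constraints suffice with a nearly linear number of binary factors, and this order is necessary for a planar system. Two gaps remain open: whether the factor $3^{\log^*k}$ in the number of binary factors can be removed, and whether the factor $n+1$ in Theorem \ref{thm-rate} can be reduced.

\end{document}
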